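# Sharp Energy-Space Sensitivity Estimates for Elliptic Impulse Control with Fixed and Proportional Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof and Wachsmuth proved that the solution map of the impulse control quasi-variational inequality is locally Lipschitz continuous and directionally differentiable as a map from bounded, uniformly positive sources into Lebesgue spaces. We determine how much of this remains true in the energy space $H_0^1$. For elliptic obstacle-type problems with a strongly monotone operator and a pointwise concave maximal solution map, we show that this map has a locally square integrable energy-space derivative along every open segment of sources. No smallness condition is needed. Our main result is a converse for impulse control with positive fixed and proportional costs, on any bounded open set in dimension $d\ge2$. For every $g\in L^2(0,1)$, there is a segment of bounded, uniformly positive sources along which the energy distance between any two solutions is at least a fixed multiple of the corresponding integral of $|g|$. Hence the optimal Hölder exponent into $H_0^1$ is $1/2$, and differentiability can fail on any prescribed null set of parameters. In the same setting, every bounded lower semicontinuous function of $d-1$ variables occurs on a ball as a directional derivative at a smooth source in a smooth direction. On an interval, the solution map is locally Lipschitz into $H^1_0$.

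## 1. Introduction and summary of results

This paper examines how the solution of the quasi-variational inequality (QVI)

$$
y\in H_0^1(\Omega),\quad 0\le y\le\Theta(y),\quad \langle Ay-u,v-y\rangle\ge0\quad\forall v\in H_0^1(\Omega),\ v\le\Theta(y), \tag{Q}
$$

depends on the source $u$. Here, $\Omega\subset\mathbb R^d$ is bounded, open, and nonempty, $A=-\Delta+\alpha$ with $\alpha\ge0$, and

$$
\Theta(y)(x):=\kappa+\operatorname*{ess\,inf}_{z\in\Omega,\ z\ge x}\big(y(z)+\ell(z-x)\big),\qquad \ell(x):=c\cdot x,
$$

with $\kappa>0$ and $c\in(0,\infty)^d$. This is the classical impulse control problem with a fixed cost $\kappa$ and unit prices $c_i$, see [4, section VIII-2]. For every bounded $u\ge0$, it has a unique solution $\mathbb S(u)$.

For the ordinary obstacle problem, the solution map is Lipschitz continuous and directionally differentiable with values in $H_0^1(\Omega)$, see Mignot [8]. This has been extended to QVIs in [1, 12] and, for minimal and maximal solutions, by Alphonse, Hintermüller, Rautenberg, and Wachsmuth [3, Theorems 2.3, 2.4]. These extensions require an obstacle map that acts on the energy space and satisfies a smallness condition there. They do not cover $\Theta$.

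Christof and Wachsmuth [6], improving on [2], replaced smallness by concavity. They showed that $\mathbb S$ is locally Lipschitz from the set $L^\infty_\oplus(\Omega)$ of bounded, uniformly positive functions into $L^\infty(\Omega)$. They also proved Hadamard directional differentiability into $L^q(\Omega)$ for $q<\infty$. In $H_0^1(\Omega)$, they obtained only weak continuity. After [6, Corollary 4.4], they observe that a Lipschitz estimate in such a space would strengthen their differentiability theorem. To our knowledge, it has not been decided whether this estimate holds for (Q).

We show that it fails for $d\geq 2$, and we identify what holds instead.

- **(Energy estimates)** If $u,u+h\in L^\infty_\oplus(\Omega)$, then there is a $g\in L^2(0,1)$ with
$$
\|\mathbb S(u+t_2h)-\mathbb S(u+t_1h)\|_{H_0^1(\Omega)}\le\int_{t_1}^{t_2}g\,\mathrm dt\qquad\forall\,0\le t_1<t_2\le1. \tag{1.1}
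$$
Moreover, $\mathbb S\colon L^\infty_\oplus(\Omega)\to H_0^1(\Omega)$ is locally $1/2$-Hölder continuous. The argument for (1.1) applies to general concave elliptic QVIs. It also gives energy-space Fréchet differentiability almost everywhere on finite-dimensional convex sets of sources. (See Theorem 3.3 and Corollary 3.4.)

- **(A matching lower bound)** Let $d\ge2$. For *every* nonnegative $g\in L^2(0,1)$, there are $u,u+h\in L^\infty_\oplus(\Omega)$ for which the reverse of (1.1) holds up to a positive factor. Thus, no modulus of continuity better than $\sqrt t$ is available, and the difference quotients can blow up in $H^1_0(\Omega)$ on any given null set of parameters. (See Theorem 6.1 and Corollary 6.2.)

- **(Regularity of the derivatives)** By (1.1), $\mathbb S'(u+th;h)$ lies in $H_0^1(\Omega)$ for almost all $t$. For $d\ge2$, it can fail to lie in $W^{1,q}_{\rm loc}(\Omega)$ for all $q>2$ and all $t\in[0,1)$. At a single parameter, it can equal any bounded lower semicontinuous function of $d-1$ variables on a ball, even for smooth $u$ and $h$. (See Theorems 6.3 and 6.4.)

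- **(Role of the dimension)** If $\Omega$ is an interval, then $\mathbb S\colon L^\infty_\oplus(\Omega)\to H^1_0(\Omega)$ is locally Lipschitz. (See Proposition 6.6.)

The examples exist for all $\Omega$, $\alpha$, $\kappa$, and $c$ as above, since only $u$ and $h$ are constructed. The sources in Theorems 6.1 and 6.3 are merely bounded, as in [6]. We do not determine the best Hölder exponent along segments of smooth sources.

The main tool is Theorem 4.4. It shows that, up to scaling and additive terms, every sufficiently regular concave function of $(x_1,\dots,x_{d-1},t)$ is the restriction of some family $\mathbb S(u+th)$ to a ball. The difficulty is that the obstacle feeds back into itself through the differential equation, while the source must remain affine in $t$. We control this feedback by Harnack's inequality.

Several ingredients are classical. The concavity of the solution map is from [6]. Lemma 3.2 is a one-sided form of the identity $\iint|\nabla\partial_ty|^2=\iint\partial_t^2y\,\Delta y$ for test functions; a related finite-dimensional result is the almost everywhere differentiability of argmin maps in [10]. Formula (4.5) is a $c$-transform as used in optimal transport [11, chapter 5]. Section 5 starts from the usual level-set decomposition of the maximal function.

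### Content of the remaining sections

Section 2 fixes the notation and recalls what we need from [6]. Section 3 proves the upper bounds. Section 4 shows how to prescribe solutions of (Q) on a ball, and section 5 constructs the concave functions to be prescribed. Section 6 derives the lower bounds and treats the case of an interval.

## 2. Preliminaries

### 2.1. Notation and standing assumptions

The quantities $\Omega$, $\alpha$, $\kappa$, and $c$ are as in section 1. Inequalities between vectors are meant componentwise, and those between functions almost everywhere. A subscript $+$ denotes the nonnegative cone. We use the norm $\|v\|_{H_0^1(\Omega)}:=\|\nabla v\|_{L^2(\Omega)}$ and write $x=(x',x_d)$. For a ball $B$, the concentric ball with $n$ times the radius is $nB$. Bounds on Hessians of nonsmooth functions are understood in the sense of distributions. The constant $C$ may change from line to line.

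### 2.2. Known properties of the solution map

**Theorem 2.1** ([6, Theorems 6.5, 6.6, and proof of Theorem 3.2]).

1. For $u\in H^{-1}_+(\Omega)$, problem (Q) has a largest solution $M(u)$, and $M$ is pointwise concave.
2. For $u\in L^\infty_+(\Omega)$, the solution $\mathbb S(u)=M(u)$ is unique and bounded. If $u\ge\gamma>0$ and $\|u-v\|_{L^\infty}\le\gamma/2$, then
$$|\mathbb S(u)-\mathbb S(v)|\le 2\gamma^{-1}\|u-v\|_{L^\infty}\,\mathbb S(u). \tag{2.1}$$
3. For $u\in L^\infty_\oplus(\Omega)$ and $h\in L^\infty(\Omega)$, the quotients $(\mathbb S(u+th)-\mathbb S(u))/t$ converge to some $\mathbb S'(u;h)\in L^\infty(\Omega)$ as $t\searrow0$. The convergence holds in $L^q(\Omega)$ for $q<\infty$ and weakly-$\star$ in $L^\infty(\Omega)$.

We also use a standard fact about obstacle problems, cf. [9, chapter 4]. Let $B_1$ be a ball with $\overline{B_1}\subset\Omega$, let $\psi\in L^\infty(B_1)$, and set $K:=\{v\in H_0^1(\Omega)\mid v\le\psi\text{ in }B_1\}$. Let $y\in K$ solve $\langle Ay-u,v-y\rangle\ge0$ for all $v\in K$. Then $Ay=u$ in $\Omega\setminus\overline{B_1}$, and

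$$
y\text{ is the largest }v\in K\text{ with }Av\le u. \tag{2.2}
$$

The maximality follows by testing with $\max(y,v)$.

## 3. Energy estimates via pointwise concavity

The upper bounds do not depend on the form of $\Theta$, so we prove them in a general setting.

**Assumption 3.1** (setting for the energy estimates).

1. $V$ is a real Hilbert space that is continuously embedded into $L^2(X)$ for some measure space $X$.
2. $\mathcal A\colon V\to V^*$ satisfies $\langle\mathcal Av-\mathcal Aw,v-w\rangle\ge\|v-w\|_V^2$ for all $v,w\in V$.
3. $U\subset V^*$ is convex, $M\colon U\to V$ is pointwise concave, and $u-\mathcal AM(u)$ is a nonnegative functional for all $u\in U$.

The sign condition holds for all solutions of QVIs with upper obstacles. Concavity of the maximal solution holds under [6, Assumption 4.1], see [6, Proposition 4.2]. In particular, Assumption 3.1 covers (Q) with $U=H^{-1}_+(\Omega)$. By [6, Theorem 6.5], it also covers the semilinear impulse control problem studied there, with general costs and $\kappa\ge0$.

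Let $O\subset\mathbb R^n$ be open and convex, let $O\ni p\mapsto u_p\in U$ be affine, and set $y_p:=M(u_p)$.

**Lemma 3.2** (domination by a monotone map). Under Assumption 3.1, there is a map $G\colon O\to\mathbb R^n$ with
$$
\|y_p-y_q\|_V^2\le(G(p)-G(q))\cdot(p-q)\qquad\forall p,q\in O. \tag{3.1}
$$

*Proof.* Set $\lambda_p:=u_p-\mathcal Ay_p\ge0$. Strong monotonicity gives
$$
\|y_p-y_q\|_V^2\le\langle u_p-u_q,y_p-y_q\rangle+\langle\lambda_p,y_q-y_p\rangle+\langle\lambda_q,y_p-y_q\rangle. \tag{3.2}
$$
For fixed $p$, the function $q\mapsto-\langle\lambda_p,y_q\rangle$ is real-valued and convex on $O$. Let $G_0(p)$ be a subgradient at $q=p$, so that
$$\langle\lambda_p,y_q-y_p\rangle\le G_0(p)\cdot(p-q).$$
Choose $L$ with $\|u_p-u_q\|_{V^*}\le L|p-q|$ for all $p,q$. Young's inequality now yields (3.1) with $G(p):=2G_0(p)+L^2p$. ∎

**Theorem 3.3** (differentiability in the energy space). Under Assumption 3.1, the map $O\ni p\mapsto y_p\in V$ is Fréchet differentiable almost everywhere. If $n=1$, then it belongs to $H^1_{\rm loc}(O;V)$.

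*Proof.* By (3.1), $G$ is monotone. It is therefore differentiable almost everywhere by Mignot's theorem [8, section 1]. At each such point $p$, (3.1) gives $\|y_q-y_p\|_V=O(|q-p|)$. By Stepanov's theorem, which holds for Hilbert-valued maps [5], a map is differentiable at almost every point where it satisfies such a bound.

Let $n=1$ and $[a,b]\subset O$. Then $G$ is bounded on $[a,b]$, so $y$ is continuous there. For every partition $\{t_i\}$ of $[a,b]$, (3.1) gives
$$
\sum_i\frac{\|y_{t_{i+1}}-y_{t_i}\|_V^2}{t_{i+1}-t_i}\le G(b)-G(a).
$$
The piecewise affine interpolants of $y$ are thus bounded in $H^1(a,b;V)$. They converge uniformly to $y$ as the mesh size tends to zero, and the claim follows. ∎

**Corollary 3.4** (energy estimates for (Q)). If $u,u+h\in L^\infty_\oplus(\Omega)$, then (1.1) holds for some $g\in L^2(0,1)$. The map $\mathbb S\colon L^\infty_\oplus(\Omega)\to H_0^1(\Omega)$ is locally $1/2$-Hölder continuous.

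*Proof.* We have $u+th\in L^\infty_\oplus(\Omega)$ on an open interval containing $[0,1]$. Theorem 3.3 gives (1.1) with $g$ the norm of the derivative.

Let $u_1,u_2$ range over a small $L^\infty$-neighborhood of a point of $L^\infty_\oplus(\Omega)$. Testing (Q) with zero shows that $y_i:=\mathbb S(u_i)$ is bounded in $H_0^1(\Omega)$. Hence $\lambda_i:=u_i-Ay_i\geq0$ is bounded in $H^{-1}(\Omega)$. As for uniform perturbations of an obstacle, (3.2) and (2.1) yield
$$
\|y_1-y_2\|_{H_0^1(\Omega)}^2\le\big\langle|u_1-u_2|+\lambda_1+\lambda_2,|y_1-y_2|\big\rangle\le C\|u_1-u_2\|_{L^\infty}. \qquad∎
$$

## 4. Prescribing the solution on a ball

Throughout this section, $d\ge2$. We first construct a smooth solution that touches its obstacle only near the origin. For $x$ near the origin, the infimum in $\Theta$ will be attained in a small cylinder $Z$ above $x$. We then change the source near $Z$ in order to shape the obstacle.

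### 4.1. A reference configuration

**Lemma 4.1** (reference configuration). After a translation and a permutation of the coordinates, there exist

- a function $0\le y^*\in H_0^1(\Omega)\cap L^\infty(\Omega)\cap C^\infty(\Omega)$ with $Ay^*\in L^\infty_\oplus(\Omega)$,
- open balls $B,B_1$ centered at $0$ and $D$ centered at a point $z_0$, where $3B\subset B_1$ and the sets $\overline{B_1}$, $\overline{2D}$ are disjoint subsets of $\Omega$,
- a cylinder $Z=Z'\times[a_-,a_+]\subset D$ over a closed ball $Z'\subset\mathbb R^{d-1}$,
- functions $\varphi\in C^\infty(Z')$, $\xi\in C^\infty(\overline D)$ and constants $\gamma>0$, $\Lambda\ge1$,

with the following properties.

1. On $Z$, we have $y^*+\ell=\varphi(z')+\frac12\xi^2$. Further, $|\xi|\le1$ on $D$. On $Z'$, we have $\pm\xi(\cdot,a_\pm)\ge\gamma$ and $\partial_i\varphi\ge\gamma$ for $i<d$.
2. Every $x\in\overline{B_1}$ satisfies $x'\in Z'$ and $x_d<a_-$. For such $x$, we have $(y^*+\ell)(z)\ge\varphi(x')+\gamma$ for all $z\in\Omega\setminus Z$ with $z\ge x$.
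3. The function $\psi(x):=\kappa+\varphi(x')-\ell(x)$ satisfies $\psi\ge\max(\kappa,y^*)$ in $B_1$ and $\psi=y^*$ in $3B$. Outside $B_1$, we have $y^*\le\kappa/4$.
4. Every nonnegative solution of $Av=0$ in $2D$ satisfies $v\le\Lambda v(z_0)$ in $D$. There is a $\Pi\in H_0^1(\Omega)$ with $0\le\Pi\le1$, $A\Pi\ge0$, $\Pi=1$ in $B_1$, and $\Pi\le1/(2\Lambda)$ in $D$.

*Proof.* We use a smoothed minimum. Fix a smooth concave $\Gamma$ with $\Gamma(s)=\min(s,0)$ for $|s|\ge1$. For $\nu>0$, put
$$f_1\wedge_\nu f_2:=f_2+\nu\Gamma((f_1-f_2)/\nu).$$
This expression is nondecreasing in $f_1$. It is at most $\min(f_1,f_2)$, with equality where $|f_1-f_2|\ge\nu$. For smooth functions, it satisfies $-\Delta(f_1\wedge_\nu f_2)\ge\min(-\Delta f_1,-\Delta f_2)$. Recall also that $-\log|x|$ is superharmonic because $d\ge2$.

*Step 1: a superharmonic function that is quadratic near the origin.* Assume $0\in\Omega$, and let $T\in H_0^1(\Omega)$ solve $-\Delta T=1$. Then $T$ is bounded, and
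$$T(x)=T(0)+\nabla T(0)\cdot x-|x|^2/(2d)+T_2(x),$$
where $T_2$ is harmonic with $T_2(0)=0$ and $\nabla T_2(0)=0$.

Let $\zeta_n(x):=\zeta_0(-n^{-1}\log|x|)$, where $\zeta_0$ is smooth, vanishes on $(-\infty,1]$, and equals one on $[2,\infty)$. Since $|x||\nabla\zeta_n|+|x|^2|\Delta\zeta_n|\le C/n$, we have $|\Delta(\zeta_nT_2)|\le C/n$. Fix a large $n$ for which this is at most $1/2$, and set
$$R:=\tfrac12e^{-2n},\qquad \nu:=\tfrac14\min(\kappa,R\min_ic_i).$$
Let $\zeta\geq0$ be a smooth cutoff supported in $\{|x|<2R\}$ and equal to one for $|x|\le R$.

Multiply $T-\zeta_nT_2$ by a small positive number, and add a much smaller linear function multiplied by $\zeta$. This gives a smooth $Y_0\in H_0^1(\Omega)$ with $-\Delta Y_0\in L^\infty_\oplus(\Omega)$, $\|Y_0\|_{L^\infty}<\nu$, and
$$
Y_0+\ell=Y_0(0)+b\cdot x-\beta|x|^2\qquad\text{for }|x|\le R.
$$
The linear function is chosen to make the entries of $b$ distinct. After a permutation, we thus have $0<4\beta R<b_d<b_i$ for all $i<d$.

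*Step 2: a nondegenerate minimum.* For small $\varepsilon>0$, define
$$N(|x|):=(-\log|x|)\wedge_1(-2\log\varepsilon),\qquad Y:=Y_0+\varepsilon\zeta N(|x|),\qquad w:=Y+\ell.$$
Then $Y$ is smooth, $-\Delta Y\in L^\infty_\oplus(\Omega)$, and $0\le Y<\nu$. For $z\ge0$ with $r:=|z|\le R$, we have
$$
w(z)-Y_0(0)\ge\phi(r):=b_dr-\beta r^2+\varepsilon N(r),
$$
with equality exactly when $z'=0$.

On $[0,3\varepsilon^2]$, we have $\phi\ge-\varepsilon\log(3\varepsilon^2)>\phi(\varepsilon)$. On $[3\varepsilon^2,R]$, the function $r\phi'(r)=b_dr-2\beta r^2-\varepsilon$ has a positive derivative and changes sign. Hence $\phi$ has a unique minimizer $r_0\in(0,R)$, and $\phi''(r_0)>0$. For $z\ge0$ with $|z|\ge R$, we have $\ell(z)\ge4\nu$, whereas $w(0)<\nu$. Thus $z_0:=(0,r_0)$ is the unique minimizer of $w$ on $\{z\in\Omega\mid z\ge0\}$.

The Morse lemma with parameter $z'$ gives $w=\varphi(z')+\frac12\xi^2$ near $z_0$, with $\xi(z_0)=0$ and $\partial_d\xi>0$. Moreover,
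$$
\varphi(0)=w(z_0)>0,\qquad\partial_i\varphi(0)=b_i>0,\qquad\Delta\varphi(0)=\Delta w(z_0)-|\nabla\xi(z_0)|^2<0.
$$
Choose $D$ and $Z$ so small that property 1 holds for $Y$ and $\overline{2D}\subset\Omega\setminus\{0\}$. Let $\Lambda$ be the constant in Harnack's inequality.

*Step 3: choice of $B_1$.* Property 2 holds for $Y$ if $B_1$ and $\gamma$ are small. Otherwise, there would be $x_j\to0$ and $z_j\in\Omega\setminus Z$ with $z_j\ge x_j$ and $\limsup w(z_j)\le w(z_0)<\nu$. A limit point $z$ of $\{z_j\}$ satisfies $z\ge0$ and $z\ne z_0$. Since $w\ge\ell$, it also satisfies $|z|<R$. This contradicts the uniqueness of the minimizer.

Shrink $B_1$ until $\psi\ge\kappa$ and $\Delta\psi<0$ on $\overline{B_1}$. Let $\Pi$ be the capacitary potential of $\overline{B_1}$ in $\Omega$ for $-\Delta$. If $\rho_1$ is the radius of $B_1$ and $\rho_0:=\operatorname{diam}\Omega$, then $\Pi\le\log(\rho_0/|x|)/\log(\rho_0/\rho_1)$. Property 4 follows for small $\rho_1$.

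*Step 4: a contact set.* Let $0\le\tilde\zeta\in C_c^\infty(B_1)$ equal one near $0$, and put $Y_1:=Y-\varepsilon'\tilde\zeta\log|x|\ge Y$. For small $\varepsilon'>0$, the function $-\Delta Y_1$ has a positive lower bound on $\Omega\setminus\{0\}$.

Define $y^*:=Y_1\wedge_\nu\psi$ in $B_1$ and $y^*:=Y$ elsewhere. Since $\psi-Y\ge3\nu$ in $B_1$, we have $y^*\ge Y$, with equality near $\partial B_1$. Since $Y_1\to\infty$ at $0$, we have $y^*=\psi$ on some ball $3B$. Thus $y^*$ is smooth and $-\Delta y^*\in L^\infty_\oplus(\Omega)$. Properties 1 and 2 carry over from $Y$, and property 3 holds by construction. ∎

### 4.2. Reduction to an equation for the obstacle

Fix cutoffs $\lambda^*\in C_c^\infty(3B)$ and $\chi\in C_c^\infty(D)$ with values in $[0,1]$ such that $\lambda^*=1$ on $2B$ and $\chi=1$ on $Z$. Set $u^*:=Ay^*+\lambda^*$.

For $p\in C(Z')$, define $\mathcal R(p)$ by requiring that $y^*+\mathcal R(p)$ solve the obstacle problem of section 2.2 with source $u^*$ and obstacle $\psi+p(x')$ on $B_1$. Then $\mathcal R(0)=0$. By (2.2), $\mathcal R$ is nondecreasing and pointwise concave. Moreover,

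$$
|\mathcal R(p_1)-\mathcal R(p_2)|\le\|p_1-p_2\|_{L^\infty}\Pi,\qquad A\mathcal R(p)=0\ \text{ in }\Omega\setminus\overline{B_1}. \tag{4.1}
$$

For the inequality, apply (2.2) to $y^*+\mathcal R(p_1)-\|p_1-p_2\|_{L^\infty}\Pi$ and then exchange the indices. Interior estimates now give

$$
\|\mathcal R(p_1)-\mathcal R(p_2)\|_{C^2(\overline D)}\le C\|p_1-p_2\|_{L^\infty}. \tag{4.2}
$$

**Lemma 4.2** (reduction). There is an $\varepsilon_0>0$ with the following properties.

1. If $\|p\|_{C^{1,1}(Z')}\le\varepsilon_0$, then $\mathcal R(p)=p(x')$ in $B$.
2. Let $v\in C^{1,1}(\overline D)$ and $p\in C^{0,1}(Z')$. Assume that $|v|$, $|\nabla v|$, $\Delta v$, $|p|$, and $|\nabla p|$ are at most $\varepsilon_0$, and that
$$
p(z')=\min_{a_-\le z_d\le a_+}\big(\tfrac12\xi^2+v+\mathcal R(p)\big)(z',z_d)\qquad\forall z'\in Z'. \tag{4.3}
$$
Then $u:=u^*+A(\chi v)$ belongs to $L^\infty_\oplus(\Omega)$, and $\mathbb S(u)=y^*+\chi v+\mathcal R(p)$.

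*Proof.* For part 1, put $y:=y^*+\mathcal R(p)$. Fix $x_0\in B$, and let $f:=\psi+p-|x-x_0|^2/(4d)$ on $2B$. For small $\varepsilon_0$, independent of $x_0$, we have $Af\le Ay^*+1=u^*$ in $2B$. By (4.1), we also have $f\le y$ near $\partial(2B)$. Testing with $y+(f-y)^+1_{2B}$ gives $f\le y$ in $2B$. Letting $x_0$ run through a countable dense subset of $B$, we obtain $y\ge\psi+p$ in $B$. The opposite inequality is the constraint.

For part 2, note that $A(\chi v)$ is bounded and at least $-C\varepsilon_0$. Hence $u\in L^\infty_\oplus(\Omega)$ for small $\varepsilon_0$. Since $\chi$ vanishes on $B_1$, the function $y:=y^*+\chi v+\mathcal R(p)$ solves the obstacle problem with source $u$ and obstacle $\psi+p\ge0$ on $B_1$. We have $y\ge0$ by (2.2), and $|y-y^*|\le2\varepsilon_0$ by (4.1).

Assume $3\varepsilon_0\le\min(\gamma,\kappa)$. Let $x\in B_1$ and $z\ge x$. For almost all such $z\in\Omega\setminus Z$, Lemma 4.1 gives
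$$(y+\ell)(z)\ge\varphi(x')+\gamma-2\varepsilon_0\ge(\varphi+p)(x').$$
For $z\in Z$, (4.3) and the monotonicity of $\varphi+p$ in each variable give
$$(y+\ell)(z)\ge(\varphi+p)(z')\ge(\varphi+p)(x').$$
Equality holds at a point $(x',z_d)\in Z$, near which $y$ is continuous. Therefore $\Theta(y)=\psi+p$ in $B_1$.

Outside $B_1$, we have $y\le\kappa\le\Theta(y)$. So $y\le\Theta(y)$ in $\Omega$, and every test function for (Q) is admissible in the obstacle problem solved by $y$. Thus $y$ solves (Q), and uniqueness gives $y=\mathbb S(u)$. ∎

Only an upper bound on $\Delta v$ has to be small in Lemma 4.2. This allows $v$ to flatten the minimum of $\frac12\xi^2$.

### 4.3. Realization of concave profiles

**Definition 4.3** (profiles). A globally Lipschitz function $\theta\colon\mathbb R^m\times\mathbb R\to\mathbb R$ is a *profile* if there is a $K\geq0$ such that

- $\theta(s,t)-K|s|^2$ is concave in $(s,t)$, and
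- $\theta(s,t)+K|s|^2$ is convex in $s$ for every $t$.

In particular, $|D_s^2\theta|$ is bounded. A profile with $m=1$ is also a profile with $m=d-1$ that depends only on $(x_1,t)$.

**Theorem 4.4** (realization of profiles). Let $d\ge2$, and let $\theta$ be a profile with $m=d-1$. Then there are $\sigma>0$, a concave Lipschitz function $\varrho\colon[0,1]\to\mathbb R$, a source $u$, and a direction $h\in C_c^\infty(\Omega)$ such that, for all $t\in[0,1]$, we have $u+th\in L^\infty_\oplus(\Omega)$ and
$$
\mathbb S(u+th)=\psi+\sigma^2\theta(x',t)+\varrho(t)\qquad\text{in }B.
$$

*Proof.* Let $\sigma\in(0,1)$ be small. The constants below do not depend on $\sigma$ or $t$.

*Step 1: the obstacle.* Let $q\colon\mathbb R\to\mathbb R$ be concave and Lipschitz with $q(t)=-t^2/2$ on $[0,1]$. Put $p^0_t:=\sigma^2(\theta(\cdot,t)+q(t))\in C(Z')$ for $t\in\mathbb R$. By (4.1) and Lemma 4.1, the map
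$$\mathbb R\ni r\mapsto\Lambda\,\mathcal R(p_t^0+r)(z_0)$$
is a contraction with constant $1/2$. Denote its fixed point by $r(t)$.

The iterates starting from zero are concave in $t$, because $\mathcal R$ is nondecreasing and concave. Hence $r$ is concave. The contraction estimate also gives
$$|r(t)|\le\|p^0_t\|_{L^\infty},\qquad |r(t_1)-r(t_2)|\le\|p^0_{t_1}-p^0_{t_2}\|_{L^\infty}.$$
Set $p_t:=p_t^0+r(t)$ and $R_t:=\mathcal R(p_t)$. Then $R_t$ is pointwise concave in $t$, and (4.2) yields
$$
\|R_t\|_{C^2(\overline D)}\le C\sigma^2(1+|t|),\qquad\|R_{t_1}-R_{t_2}\|_{C^2(\overline D)}\le C\sigma^2|t_1-t_2|.
$$

*Step 2: control of the feedback.* For $t=\mu t_1+(1-\mu)t_2$ with $\mu\in[0,1]$, the function $R_t-\mu R_{t_1}-(1-\mu)R_{t_2}$ is a nonnegative solution of $Av=0$ in $2D$. Its values in $D$ are thus at most $\Lambda$ times its value at $z_0$. This means that
$$t\mapsto r(t)-R_t(z)=\Lambda R_t(z_0)-R_t(z)$$
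is concave for every $z\in D$.

On $D\times[-3,3]$, define
$$
P(z,\tau):=\sigma^2\theta(z',\tau/\sigma)+\big[r(\tau/\sigma)-R_{\tau/\sigma}(z)\big].
$$
The bracket is concave in $\tau$. By Step 1, its values, its first derivatives, and all its second derivatives other than $\partial_\tau^2$ are bounded by $C\sigma$. Together with Definition 4.3, this shows that $P$ is concave in $\tau$ and that

$$
|P|+|\nabla_{z,\tau}P|\le C\sigma,\qquad D^2_{z,\tau}P\le C\sigma I,\qquad D_z^2P\ge-C\sigma I. \tag{4.4}
$$

*Step 3: the source.* For $z\in D$, set

$$
\omega(z):=\max_{|\tau|\le3}\Big(P(z,\tau)-\tfrac12(\xi(z)+\tau)^2\Big). \tag{4.5}
$$

By strict concavity, the maximizer $\tau(z)$ is unique, and hence continuous in $z$. Comparison with $\tau=-\xi(z)$ gives $|\tau(z)+\xi(z)|\le C\sigma$. For small $\sigma$, we may therefore write
$$
\omega(z)=\max_{|s|\le1}\Big(P(z,s-\xi(z))-\tfrac12s^2\Big).
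$$
This formula shows that $|\omega|+|\nabla\omega|\le C\sigma$.

By (4.4) and the smoothness of $\xi$, the Hessian of $(z,s)\mapsto P(z,s-\xi(z))$ is at most $C\sigma I$. For small $\sigma$, the function
$$P(z,s-\xi(z))-\tfrac12s^2-C\sigma|z|^2$$
is thus jointly concave. Maximizing over $s$ preserves concavity, so $D^2\omega\le C\sigma I$. On the other hand, (4.5) is a maximum of uniformly semiconvex functions of $z$, so $D^2\omega\ge-CI$. Hence $\omega\in C^{1,1}(\overline D)$ and $\Delta\omega\le C\sigma$.

*Step 4: verification.* Let $t\in[0,1]$ and $v_t:=\omega+\sigma t\xi$. On $Z$, the definitions give
$$
\tfrac12\xi^2+v_t+R_t-p_t=\omega-\Big(P(\cdot,\sigma t)-\tfrac12(\xi+\sigma t)^2\Big)\ge0.
$$
Equality holds where $\tau(z)=\sigma t$. Since $\tau(z',a_-)\ge\gamma-C\sigma$ and $\tau(z',a_+)\le-\gamma+C\sigma$, every vertical segment of $Z$ contains such a point when $\sigma$ is small. Thus $(v_t,p_t)$ satisfies (4.3).

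The smallness conditions in both parts of Lemma 4.2 hold for small $\sigma$, uniformly in $t\in[0,1]$. The theorem follows with
$$u:=u^*+A(\chi\omega),\qquad h:=\sigma A(\chi\xi),\qquad\varrho:=\sigma^2q+r. \qquad∎$$

## 5. Profiles with a prescribed speed

We next construct a profile for which $\partial_s\theta(\cdot,t)$ moves quickly in $L^2$. To each interval $J$ on which $g$ has a large mean, we assign a wave that travels on a rectangle $C_J\times J$ in the $(s,t)$-plane. Each wave requires a certain amount of concavity in $t$. Nested intervals share this concavity and use disjoint sets $C_J$.

**Proposition 5.1** (profiles with prescribed speed). For every $g\in L^2_+(0,1)$, there are $L>0$ and a profile $\theta\colon\mathbb R\times\mathbb R\to\mathbb R$ with
$$
\|\partial_s\theta(\cdot,t_2)-\partial_s\theta(\cdot,t_1)\|_{L^2(0,L)}\ge\frac1{160}\int_{t_1}^{t_2}g\,\mathrm dt\qquad\forall\,0\le t_1<t_2\le1. \tag{5.1}
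$$

*Proof.* *Step 1: a tree of intervals.* We may assume $g\ge3$ on $(0,1)$. Extend $g$ by zero. For $k\in\mathbb N_0$, let $O_k$ be the union of all bounded open intervals on which the mean of $g$ exceeds $2^k$. The Hardy–Littlewood maximal inequality in $L^2$ gives
$$W:=\sum_{k\ge0}4^k|O_k|<\infty.$$
The sets $O_k$ decrease, and $O_0$ is an interval. Their components, each labeled with its level $k$, therefore form a countable rooted tree.

For a node $J$, denote its level by $k_J$, its midpoint by $t_J$, and half its length by $\tau_J$. Put $m_J:=4^{k_J}\tau_J$, so that $\sum_Jm_J\le W$. Write $J'\preceq J$ if $J'$ is $J$ or a descendant of $J$. Incomparable nodes are disjoint intervals.

Given $[t_1,t_2]\subset[0,1]$, choose $k\ge0$ such that the mean of $g$ on $[t_1,t_2]$ lies in $(2^{k+1},2^{k+2}]$. The concentric open interval of twice the length is contained in $O_k$. So there is a node $J$ with

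$$
[t_1,t_2]\subset J,\qquad t_2-t_1\le\tau_J,\qquad\int_{t_1}^{t_2}g\,\mathrm dt\le2^{k_J+2}(t_2-t_1). \tag{5.2}
$$

In Steps 2–4, we work with a finite subtree that contains the root and the ancestors of each of its nodes. All constants are independent of this subtree. The letter $E$ denotes its leaves.

*Step 2: weights and rectangles.* Put $W_J:=\sum_{J'\preceq J}m_{J'}$. Set $\eta_J:=1$ at the root, and for each child $J'$ of a node $J$, set
$$\eta_{J'}:=\eta_JW_{J'}/(W_J-m_J).$$
Then $\eta_J=\sum_{E\preceq J}\eta_E$, and $\sum_{k_J=k}\eta_J\le1$ for each $k$. We also have $W_{J'}/\eta_{J'}=W_J/\eta_J-m_J/\eta_J$. Hence the numbers $m_J/\eta_J$ sum to at most $W$ along each branch. Define
$$
l_J:=\frac{m_J}{\eta_J}+2\sqrt W\,2^{-k_J/2},\qquad b_J:=\sqrt{\eta_J\tau_J}.
$$
Since $\tau_J\le W4^{-k_J}$, we have $b_J^2/l_J^2\le\eta_J2^{-k_J}/4$. It follows that

$$
b_J\le l_J/2,\qquad\sum_Jb_J^2/l_J^2\le1/2. \tag{5.3}
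$$

Let $s_J$ be the sum of $3l_{J'}$ over the proper ancestors $J'$ of $J$, and put $C_J:=(s_J,s_J+3l_J)$. All these intervals lie in $(0,L)$ with $L:=3(W+7\sqrt W)$. They are disjoint for distinct comparable nodes. Consequently, the rectangles $C_J\times J$ are pairwise disjoint.

Fix $\zeta\in C_c^\infty(0,3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1,2]$. The cutoffs $\chi_J(s):=\zeta((s-s_J)/l_J)^2$ satisfy
$$|\chi_J'|^2\le C\chi_J/l_J^2,\qquad|\chi_J''|\le C/l_J^2.$$

*Step 3: the profile.* Define
$$
F(x,r):=\begin{cases}-\frac34-\frac14r^2+\frac1{40}\big(\cos(x+\pi r)+\cos x\big),&|r|\le1,\\[2pt]-|r|,&|r|>1.\end{cases}
$$
This function is continuous. For $|r|<1$, we have $|\partial_rF|<1$ and $\partial_r^2F\le-\frac14$. So $F$ is concave and $1$-Lipschitz in $r$. Set
$$
F_J(s,t):=\tau_JF\Big(\frac s{b_J},\frac{t-t_J}{\tau_J}\Big),\qquad G_J:=\eta_JF_J+\sum_{E\preceq J}\eta_E|t-t_E|,
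$$
and
$$
\theta:=-\sum_E\eta_E|t-t_E|+\sum_J\chi_JG_J
=-\sum_E\eta_E\Big(1-\sum_{J\succeq E}\chi_J\Big)|t-t_E|+\sum_J\chi_J\eta_JF_J.
$$
For each $s$, the last expression is a convex combination of concave $1$-Lipschitz functions of $t$. Thus

$$
|\partial_t\theta|\le1,\qquad\partial_t^2\theta\le-a,\qquad\text{where }a:=\sum_J\frac{\chi_J(s)\eta_J}{4\tau_J}1_J(t). \tag{5.4}
$$

The function $G_J$ is constant on each of the half-planes $\{t\le t_J-\tau_J\}$ and $\{t\ge t_J+\tau_J\}$. It satisfies $|G_J|\le Cb_J^2$ everywhere. For $t\in J$, we have
$$
|\partial_sG_J|\le Cb_J,\qquad|\partial_s^2G_J|\le C,\qquad|\partial_tG_J|\le2\eta_J,\qquad|\partial_s\partial_tG_J|\le C\eta_J/b_J.
$$
Using (5.3), the identity $\eta_J^2/b_J^2=\eta_J/\tau_J$, and the disjointness of the rectangles, we obtain

$$
|\partial_s^2\theta|\le C\sum_J\frac{b_J^2}{l_J^2}+C\le C,\qquad|\partial_s\partial_t\theta|^2\le Ca. \tag{5.5}
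$$

As $\partial_s\theta$ vanishes for $s\notin(0,L)$, it is bounded by $CL$. By (5.4), (5.5), and Young's inequality, $D^2\theta\le\operatorname{diag}(C,0)$. So $\theta$ is a profile, with constants independent of the subtree.

*Step 4: the lower bound.* Suppose that (5.2) holds for a node $J$ of the subtree, and let $s$ lie in the middle third of $C_J$. For $J'\ne J$, either $\chi_{J'}$ vanishes on $C_J$, or $G_{J'}$ is constant on $\mathbb R\times J$. Only the term of $J$ contributes to the difference, and so
$$
|\partial_s\theta(s,t_2)-\partial_s\theta(s,t_1)|=\frac{b_J}{20}\Big|\cos\Big(\frac s{b_J}+\vartheta\Big)\Big|\sin\frac{\pi(t_2-t_1)}{2\tau_J}
$$
for a phase $\vartheta$ independent of $s$. The sine is at least $(t_2-t_1)/\tau_J$. The integral of the squared cosine over the middle third is at least $(l_J-b_J)/2\ge l_J/4$. Therefore
$$
\|\partial_s\theta(\cdot,t_2)-\partial_s\theta(\cdot,t_1)\|^2_{L^2(0,L)}\ge\frac{\eta_Jl_J}{1600\,\tau_J}(t_2-t_1)^2\ge\frac{4^{k_J}}{1600}(t_2-t_1)^2.
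$$
By (5.2), this is (5.1) for the pair $t_1,t_2$.

*Step 5: passage to the limit.* Exhaust the tree by finite subtrees, and normalize $\theta(0,0)=0$. A subsequence of the profiles converges locally uniformly to a profile. By (5.5), the functions $\partial_s\theta(\cdot,t)$ converge uniformly on $[0,L]$ for each $t$. Every pair $t_1,t_2$ is covered by Step 4 for all sufficiently large subtrees. Hence the limit satisfies (5.1). ∎

## 6. Sharpness of the estimates

### 6.1. Regularity with respect to the parameter

Combining the last two sections gives the converse of (1.1).

**Theorem 6.1** (lower bound in the energy norm). Let $d\ge2$ and $g\in L^2_+(0,1)$. Then there are $\delta>0$, $u\in L^\infty_\oplus(\Omega)$, and $h\in C_c^\infty(\Omega)$ with $u+h\in L^\infty_\oplus(\Omega)$ such that
$$
\|\mathbb S(u+t_2h)-\mathbb S(u+t_1h)\|_{H_0^1(\Omega)}\ge\delta\int_{t_1}^{t_2}g\,\mathrm dt\qquad\forall\,0\le t_1<t_2\le1.
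$$

*Proof.* Let $\theta$ and $L$ be as in Proposition 5.1, and choose $\rho>0$ with $(0,\rho)^d\subset B$. Apply Theorem 4.4 to the profile $\theta(Lx_1/\rho,t)$. On $(0,\rho)^d$, the $x_1$-derivative of the difference of the two solutions is
$$\sigma^2L\rho^{-1}\big(\partial_s\theta(Lx_1/\rho,t_2)-\partial_s\theta(Lx_1/\rho,t_1)\big).$$
The claim follows from (5.1). ∎

**Corollary 6.2** (optimality of the energy estimates). Let $d\ge2$, and write $y_t:=\mathbb S(u+th)$. Each of the following holds for a suitable choice of $u,u+h\in L^\infty_\oplus(\Omega)$.

1. Given a positive function $\varpi$ with $\varpi(t)=o(\sqrt t)$ as $t\searrow0$, we have $\limsup_{t\searrow0}\|y_t-y_0\|_{H_0^1(\Omega)}/\varpi(t)=\infty$.
2. Given a null set $N\subset[0,1)$, we have $\|y_{t+\tau}-y_t\|_{H_0^1(\Omega)}/\tau\to\infty$ as $\tau\searrow0$ for every $t\in N$.
3. The map $t\mapsto y_t$ belongs to $W^{1,r}(0,1;H_0^1(\Omega))$ for no $r>2$.

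*Proof.* In each case, we choose $g$ in Theorem 6.1. For part 1, the functionals $g\mapsto\varpi(t)^{-1}\int_0^tg$ on $L^2(0,1)$ have norms $\sqrt t/\varpi(t)\to\infty$. The uniform boundedness principle gives a $g$ on which they are unbounded along $t=1/n$, and we use $|g|$.

For part 2, take $g:=\sum_j1_{O_j}$ with open sets $O_j\supset N$ of measure at most $4^{-j}$. For part 3, take a $g\in L^2_+(0,1)$ that lies in no $L^r(0,1)$ with $r>2$. ∎

In particular, the assumptions on the obstacle map in the Lipschitz theorem [3, Theorem 2.3] cannot be replaced by monotonicity, concavity, and unique solvability.

### 6.2. Regularity of the directional derivatives

By Theorem 3.3, the derivative $\mathbb S'(u+th;h)$ has a square integrable gradient for almost all $t$. This spatial exponent is also optimal.

**Theorem 6.3** (no higher integrability). Let $d\ge2$. There are $u,u+h\in L^\infty_\oplus(\Omega)$ such that $\mathbb S'(u+th;h)\notin W^{1,q}(B)$ for all $t\in[0,1)$ and all $q>2$.

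*Proof.* For $j\ge1$, put
$$n_j:=2^{j^2},\qquad N_j:=\{r\in[-2,2]\mid\operatorname{dist}(r,n_j^{-2}\mathbb Z)\le n_j^{-4}\}.$$
Define $\phi_j$ by $\phi_j''=n_j^21_{N_j}$ and $\phi_j(0)=\phi_j'(0)=0$. Then $|\phi_j'|\le10$. The function
$$\theta(s,t):=-\sum_j2^{-j}\phi_j(t-s/n_j)$$
is concave, Lipschitz, and $C^1$, and it satisfies $|\partial_s^2\theta|\le1$. It is thus a profile.

For the data from Theorem 4.4, the derivative $\mathbb S'(u+th;h)$ equals $\sigma^2\partial_t\theta(x_1,t)$ plus a constant on $B$. For every $t\in[0,1)$ and every $j$, we have
$$\partial_s\partial_t\theta(s,t)\ge2^{-j}n_j1_{N_j}(t-s/n_j).$$
Fix $\rho\in(0,1)$ with $(0,\rho)^d\subset B$. For large $j$, the right-hand side is nonzero on a subset of $(0,\rho)$ of measure at least $\rho n_j^{-2}$. Its $L^q(0,\rho)$-norm is therefore at least $\rho^{1/q}2^{-j}n_j^{1-2/q}$, which tends to infinity. ∎

At an exceptional parameter, the derivative can be far less regular, even for smooth data. We keep the coordinates and the ball $B$ of Lemma 4.1.

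**Theorem 6.4** (arbitrary derivatives for smooth data). Let $d\ge2$, and let $k\colon\mathbb R^{d-1}\to\mathbb R$ be bounded and lower semicontinuous. Then there are $u\in L^\infty_\oplus(\Omega)\cap C^\infty(\Omega)$ and $h\in C_c^\infty(\Omega)$ with
$$\mathbb S'(u;h)=k(x')\qquad\text{in }B.$$
If $k(x')$ has no continuous representative on $B$, then the difference quotients do not converge in $L^\infty(B)$.

*Proof.* Since $\mathbb S'(u;\cdot)$ is positively homogeneous, it suffices to assume $|k|\le1$ and to realize $\sigma k$ for some $\sigma\in(0,\gamma)$.

*The source.* The set
$$K:=\{z\in Z\mid\sigma k(z')\le\xi(z)\le\sigma\}$$
is closed by lower semicontinuity. By Lemma 4.1, it meets every vertical segment of $Z$, and the minimum of $\xi$ on the intersection is $\sigma k(z')$.

Choose $0\le H_1\in C^\infty(\mathbb R^d)$ with zero set $K$ and $\|H_1\|_{C^2(\overline D)}\le\sigma$. Choose a smooth $H_0\colon\mathbb R\to[0,\infty)$ that vanishes on $[-\sigma,\sigma]$, with $0\le H_0''\le1$ and $H_0''=1$ outside $[-2\sigma,2\sigma]$. Set
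$$H:=H_0(\xi)+H_1,\qquad\omega:=H-\tfrac12\xi^2.$$
Then $H\ge0$ has zero set $K$. The quantities $|\omega|$, $|\nabla\omega|$, and $\Delta\omega$ are at most $C\sigma$. Fix $\sigma$ with $C\sigma\le\varepsilon_0/2$, and put $u:=u^*+A(\chi\omega)$.

*The direction.* For $t>0$, define
$$k_t(z'):=\min_{a_-\le z_d\le a_+}(H/t+\xi)(z',z_d).$$
These functions are continuous and bounded by one. By compactness, they increase pointwise to $\sigma k$ as $t\searrow0$.

The map $t\mapsto tk_t$ is concave and tends to zero at $t=0$. The same is therefore true of $t\mapsto\mathcal R(tk_t)$. So $\mathcal R(tk_t)/t$ increases to a bounded function $E$ as $t\searrow0$. By (4.1) and interior estimates, $E$ is smooth in $2D$ and the convergence is uniform on $Z$. Put
$$h:=A(\chi(\xi-E)),\qquad v_t:=\omega+t(\xi-E).$$

*The solution.* Since $\Pi\le1/2$ on $Z$, the right-hand side of (4.3) with $v=v_t$ is a contraction in $p\in C(Z')$ with constant $1/2$. It moves $tk_t$ by at most $\|\mathcal R(tk_t)-tE\|_{L^\infty(Z)}=o(t)$. Its fixed point $p_t$ thus satisfies $p_0=0$ and $\|p_t-tk_t\|_{L^\infty}=o(t)$.

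By (4.2), the function minimized in (4.3) is $H+O(t)$ in $C^1(Z)$. Its minimizers approach $K$ uniformly as $t\searrow0$, and $\nabla H=0$ on $K$. The Lipschitz constant of $p_t$ is bounded by the gradients at these minimizers, so it tends to zero. Lemma 4.2 now gives, for small $t\ge0$,
$$\mathbb S(u+th)=y^*+\chi v_t+\mathcal R(p_t).$$
On $B$, the difference quotient is therefore $\mathcal R(tk_t)/t+o(1)$ uniformly, and $\mathbb S'(u;h)=E$.

*Identification of $E$.* The obstacle constraint gives $\mathcal R(tk_t)/t\le k_t\le\sigma k$ in $B$. Conversely, fix $s>0$ and a smooth $\tilde k\le k_s$. For small $t\le s$, Lemma 4.2 gives
$$\mathcal R(tk_t)\ge\mathcal R(t\tilde k)=t\tilde k\qquad\text{in }B.$$
Approximating $k_s$ from below and letting $s\searrow0$, we obtain $E=\sigma k$ in $B$.

Finally, suppose that the difference quotients converge in $L^\infty(B)$. The upper bound above then forces $k_t\to\sigma k$ in $L^\infty(B)$, so $k(x')$ has a continuous representative. ∎

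The choice $k=1_{\{x_1>0\}}$ shows that the weak-$\star$ convergence in Theorem 2.1 cannot be improved to norm convergence. There is also no gain of compactness.

**Corollary 6.5** (no compactly embedded range). Let $d\ge2$, and let $\mathcal Y$ be a Banach space that embeds compactly into $L^1(B)$, such as $BV(B)$ or $W^{s,1}(B)$ with $s>0$. Then there are smooth $u$ and $h$ as in Theorem 6.4 with $\mathbb S'(u;h)|_B\notin\mathcal Y$.

*Proof.* Otherwise, $\mathcal Y$ contains $k(x')$ for every bounded continuous $k$. Let $\mathcal K$ be the $L^1(B)$-closure of the unit ball of $\mathcal Y$. The sets $\{k\mid k(x')\in n\mathcal K\}$, $n\in\mathbb N$, are closed and cover $C_b(\mathbb R^{d-1})$. By Baire's theorem, one of them contains a ball. Hence the sequence $\sin(jx_1)$ is relatively compact in $L^1(B)$, which is false. ∎

Along some segment of smooth sources, $\mathbb S$ thus fails to be locally Lipschitz into any given reflexive space that embeds compactly into $L^1(\Omega)$. A Lipschitz estimate of this type is the hypothesis of the semismoothness theory in [7, Assumption 2.1].

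### 6.3. The case of an interval

It remains to show that the restriction $d\ge2$ is needed.

**Proposition 6.6** (Lipschitz continuity on intervals). If $\Omega=(a,b)$, then $\mathbb S\colon L^\infty_\oplus(\Omega)\to H_0^1(\Omega)$ is locally Lipschitz continuous.

*Proof.* Let $u_1,u_2$ lie in a small neighborhood of a point of $L^\infty_\oplus(\Omega)$, and put $y_i:=\mathbb S(u_i)$. By (2.1), the number $\varepsilon:=\|y_1-y_2\|_{L^\infty}$ satisfies $\varepsilon\le C\|u_1-u_2\|_{L^\infty}$. We may assume $\varepsilon\le\kappa/9$. Define
$$\mu_i(x):=\min_{[x,b]}(y_i+\ell),\qquad e_i:=y_i+\ell-\mu_i.$$
Then $\Theta(y_i)=\kappa+\mu_i-\ell$ and $0\le e_i\le\min(\kappa,y_i)$. The functions $e_i$ are bounded in $H^1(\Omega)$, and $\mu_i$ is locally constant on $\{e_i>0\}$. Moreover, $|\mu_1-\mu_2|\le\varepsilon$ and $|e_1-e_2|\le2\varepsilon$.

Put
$$\beta:=\min\big(1,(3e_1/\kappa-1)^+\big),\qquad\phi:=\beta(\mu_1-\mu_2)\in H_0^1(\Omega).$$
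On $\{\beta>0\}$, both $e_i$ are positive, so $\mu_1-\mu_2$ is locally constant there. Hence $\|\phi\|_{H_0^1(\Omega)}\le C\varepsilon$. We further have
$$
\begin{aligned}
y_2+\phi-\Theta(y_1)&=e_2-(1-\beta)(\mu_1-\mu_2)-\kappa\le0,\\
y_1-\phi-\Theta(y_2)&=e_1+(1-\beta)(\mu_1-\mu_2)-\kappa\le0.
\end{aligned}
$$
These inequalities are clear where $\beta=1$. Elsewhere, they follow from $e_1<2\kappa/3$ and $3\varepsilon\le\kappa/3$.

Test the two QVIs with $y_2+\phi$ and $y_1-\phi$, respectively, and add. This gives
$$\langle A(y_1-y_2)-(u_1-u_2),\,y_1-y_2-\phi\rangle\le0.$$
Thus $\|y_1-y_2\|_{H_0^1(\Omega)}\le C(\|\phi\|_{H_0^1(\Omega)}+\|u_1-u_2\|_{H^{-1}(\Omega)})\le C\|u_1-u_2\|_{L^\infty}$. ∎

## References

[1] A. Alphonse, M. Hintermüller, and C. N. Rautenberg, *Directional differentiability for elliptic quasi-variational inequalities of obstacle type*, Calc. Var. PDE, 58 (2019), Art. 39.

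[2] A. Alphonse, M. Hintermüller, and C. N. Rautenberg, *Stability of the solution set of quasi-variational inequalities and optimal control*, SIAM J. Control Optim., 58 (2020), pp. 3508–3532.

[3] A. Alphonse, M. Hintermüller, C. N. Rautenberg, and G. Wachsmuth, *Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability, and optimal control*, Interfaces Free Bound., 27 (2025), pp. 521–573. Numbering as in arXiv:2312.13879.

[4] A. Bensoussan, *Stochastic Control by Functional Analysis Methods*, North-Holland, 1982.

[5] D. Bongiorno, *Stepanoff's theorem in separable Banach spaces*, Comment. Math. Univ. Carolin., 39 (1998), pp. 323–335.

[6] C. Christof and G. Wachsmuth, *Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities*, 2021, arXiv:2105.05895.

[7] C. Christof and G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, 2021, arXiv:2112.12018.

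[8] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[9] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, 1987.

[10] J. Ross and D. Witt Nyström, *Differentiability of the argmin function and a minimum principle for semiconcave subsolutions*, J. Convex Anal., 27 (2020), pp. 811–832.

[11] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[12] G. Wachsmuth, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, Calc. Var. PDE, 59 (2020), Art. 82.
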